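# A Short Proof of a Corrected Mistake Bound for Aggressive Selective Sampling on Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Zhao, Zheng and Li proposed a *conservative* and an *aggressive* selective sampling algorithm for graph node classification. Their main theorem bounds the expected number of mistakes of the aggressive algorithm. That theorem cannot be proved as printed, because it is false on a graph with two nodes. We prove a corrected version with one additional signed term, which at worst doubles the uncertainty term of the bound. We also show that this factor of two cannot be improved in general. The proof consists of three elementary inequalities and uses neither a regression identity nor a rank-one inversion formula. The same argument gives the original bounds for the conservative and fully supervised algorithms at full strength.**

***Keywords*—Selective Sampling, Mistake Bounds, Second-order Perceptron, Learning on Graphs**

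## I. Introduction

Node labels in a large network are often expensive to obtain. A *selective sampling* algorithm predicts the nodes one at a time and asks for only some of their labels. Its analysis must therefore control mistakes that the learner never observes.

Yang et al. [1] studied three algorithms in this setting. COLA sees every label, CGS queries at random and learns only from mistakes, and AGS also learns from correct predictions of low confidence. Their main result ([1], Theorem 2) is a mistake bound for AGS in which the number of these extra updates is subtracted. Its proof imports an identity for online least squares, converts it into a hinge-loss inequality, and then treats three kinds of trials separately.

The conversion replaces the signed margin $y_tp_t$ by $-|p_t|$ on every update. This is valid on mistakes, but AGS also updates on correct predictions. We show that the theorem itself fails as a result, so we prove a corrected statement instead.

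Our proof follows a single number $g_t$, which bounds the change of a quadratic potential during an update. The negative part of $g_t$ pays for the unobserved mistakes, and the positive part is what remains in the bound. This handles all three algorithms at once.

Section II reviews earlier proofs, and Section III fixes the setting. Section IV proves the upper bounds, and Section V gives the counterexamples. Section VI concludes, and the Appendix proves the lower bound.

## II. Related Work

We group earlier analyses by the type of input.

**Vector-based Setting:** The potential $\mathbf b^\top\mathbf A^{-1}\mathbf b$ comes from the second-order Perceptron [2]. Cesa-Bianchi, Gentile and Zaniboni [3] analyzed randomized margin-based queries, and the idea of cancelling the margin against the query probability is theirs. Their second-order analysis passes through online least squares [4], [5], as does its extension to drifting targets [6]. Crammer [7] combined randomized queries with aggressive updates.

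Orabona, Crammer and Cesa-Bianchi [8] analyzed fully supervised algorithms, including aggressive ones, directly through a potential that retains the signed margin. Our inequalities (6) and (7) amount to the quadratic case of their Lemma 1 combined with the hinge loss. We prove both inequalities here, but neither is new.

**Graph-based Setting:** Gu et al. [9] developed conservative second-order selective sampling on graphs. The algorithms considered here are those of [1], and a multi-class version appears in [10]. Our counterexamples concern [1] only, and we make no claim about the bounds in [7] or [10].

Our contributions are the accounting in Lemma 1, which joins the ideas of [3] and [8] without passing through regression, the corrected bound, and the two counterexamples.

## III. Problem Setting

We first describe the inputs and the algorithms, and then state the bound claimed in [1].

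### A. Notations

Write $[z]_+=\max(0,z)$, and let $\ell(z)=[1-z]_+$ be the hinge loss. Fix $h>0$ and $\gamma\ge0$, and put $c=1+\gamma$. The examples $(\mathbf x_t,y_t)\in\mathbb R^d\times\{\pm1\}$, $t\le T$, form an arbitrary fixed sequence. Expectations refer to the learner's random queries.

### B. Graph Representation

Let $\mathbf L$ be the Laplacian of a connected weighted graph on $n$ nodes, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. In [1], a node is represented by its entries in the first $d$ orthonormal eigenvectors. The initial matrix is $\mathbf A_0=\mu\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\mu>0$.

Our upper bounds require only that

$$\mathbf A_0\succeq0,\qquad \mathbf A_0+c\,\mathbf x_t\mathbf x_t^\top\succ0\quad\text{for all }t.$$

The graph representation satisfies this condition: the kernel of $\mathbf A_0$ is the first coordinate axis, and each $\mathbf x_t$ has first coordinate $\pm1/\sqrt n$. The condition also holds if $\mathbf A_0$ is made invertible, either by adding $\varepsilon\mathbf I$ or by discarding the constant eigenvector.

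### C. Query and Update Rules

Starting from $\mathbf b_0=\mathbf 0$, at trial $t$ the learner forms $\mathbf B_t=\mathbf A_{t-1}+c\,\mathbf x_t\mathbf x_t^\top$ and computes

$$p_t=\mathbf x_t^\top\mathbf B_t^{-1}\mathbf b_{t-1},\qquad s_t=\mathbf x_t^\top\mathbf B_t^{-1}\mathbf x_t,\qquad \Theta_t=|p_t|-\frac{s_t}{2}. \tag{1}$$

It predicts $\mathrm{sign}(p_t)$, with any fixed convention at zero. An *update* sets $\mathbf A_t=\mathbf B_t$ and $\mathbf b_t=\mathbf b_{t-1}+y_t\mathbf x_t$. Without an update, both remain unchanged.

In [1], the uncertainty $s_t$ is written as $r_t/(1+cr_t)$, where $r_t=\mathbf x_t^\top\mathbf A_{t-1}^{-1}\mathbf x_t$. The two expressions agree when $\mathbf A_{t-1}$ is invertible. Otherwise, $s_t$ is the limit obtained by adding $\varepsilon\mathbf I$ and letting $\varepsilon\to0$.

Let $\mathcal D=\{t:\Theta_t\le0\}$ and $\mathcal S=\{t:\Theta_t>0\}$. The three algorithms are as follows.

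- **COLA** queries every label and updates on mistakes.
- **CGS** queries with probability $h/(h+[\Theta_t]_+)$ and updates on queried mistakes.
- **AGS** uses the query rule of CGS. It updates on queried mistakes and on every trial in $\mathcal D$.

Let $\mathcal U$ be the set of update trials. Let $M$ count all mistakes, queried or not, and let $V$ count the updates made without a mistake. For $\mathbf u\in\mathbb R^d$, define

$$C(\mathbf u)=\frac h2\,\mathbf u^\top\mathbb E[\mathbf A_T]\mathbf u+\mathbb E\Big[\sum_{t\in\mathcal U}\ell(y_t\mathbf u^\top\mathbf x_t)\Big].$$

Theorem 2 of [1] asserts that, for every $\mathbf u$, AGS satisfies

$$\mathbb E[M]\le C(\mathbf u)+\frac1{2h}\mathbb E\Big[\sum_{t\in\mathcal D}s_t\Big]-\mathbb E[V]. \tag{2}$$

## IV. Analysis of the Algorithms

We prove one lemma for all three algorithms, and then specialize it to the conservative and aggressive settings.

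### A. Selective Sampling on Graph

The only matrix fact needed is that, for $\mathbf A\succ0$,

$$\mathbf v^\top\mathbf b\le\tfrac12\mathbf v^\top\mathbf A\mathbf v+\tfrac12\mathbf b^\top\mathbf A^{-1}\mathbf b. \tag{3}$$

This is the expansion of $\|\mathbf A^{1/2}\mathbf v-\mathbf A^{-1/2}\mathbf b\|^2\ge0$. If $\mathbf B\succeq\mathbf A$, taking $\mathbf v=\mathbf B^{-1}\mathbf b$ and using $\mathbf v^\top\mathbf A\mathbf v\le\mathbf v^\top\mathbf B\mathbf v$ gives

$$\mathbf b^\top\mathbf B^{-1}\mathbf b\le\mathbf b^\top\mathbf A^{-1}\mathbf b. \tag{4}$$

**Lemma 1.** *Put $g_t=y_tp_t+s_t/2$. For every $\mathbf u\in\mathbb R^d$, each of COLA, CGS and AGS satisfies*

$$\mathbb E[M]+\mathbb E[V]\le C(\mathbf u)+\frac1h\mathbb E\Big[\sum_{t\in\mathcal U}[g_t]_+\Big]. \tag{5}$$

*Proof:* Let $N$ count the unqueried mistakes. Every queried mistake causes an update, so $M+V=|\mathcal U|+N$.

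We first bound $|\mathcal U|$. Let $\Phi_t=\frac12\mathbf b_t^\top\mathbf A_t^{-1}\mathbf b_t$, with $\Phi_t=0$ before the first update. On an update, expanding $\mathbf b_t=\mathbf b_{t-1}+y_t\mathbf x_t$ gives

$$\Phi_t=\tfrac12\mathbf b_{t-1}^\top\mathbf A_t^{-1}\mathbf b_{t-1}+g_t\le\Phi_{t-1}+g_t. \tag{6}$$

The inequality holds at the first update because $\mathbf b_{t-1}=\mathbf 0$, and at later updates by (4). Hence $\Phi_T\le\sum_{t\in\mathcal U}g_t$. Using $1-\ell(z)\le z$, and then (3) with $\mathbf v=h\mathbf u$, we get

$$h|\mathcal U|-h\sum_{t\in\mathcal U}\ell(y_t\mathbf u^\top\mathbf x_t)\le h\,\mathbf u^\top\mathbf b_T\le\frac{h^2}{2}\mathbf u^\top\mathbf A_T\mathbf u+\sum_{t\in\mathcal U}g_t. \tag{7}$$

This also holds when $\mathcal U$ is empty.

We next bound $N$. The outcomes before trial $t$ determine $g_t$, the query probability $q_t$, and whether $t$ is a mistake. On a mistake we have $\Theta_t=-g_t$, so the inequality $q_t\ge h/(h+[\Theta_t]_+)$ reads

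$$h(1-q_t)\le q_t[-g_t]_+.$$

Such a trial is counted by $N$ with probability $1-q_t$ and belongs to $\mathcal U$ with probability $q_t$. Correct trials add nothing to $N$. Summing over trials gives

$$h\,\mathbb E[N]\le\mathbb E\Big[\sum_{t\in\mathcal U}[-g_t]_+\Big]. \tag{8}$$

Add (8) to the expectation of (7), use $g+[-g]_+=[g]_+$, and divide by $h$. ■

### B. Conservative Setting

**Theorem 1.** *For every $\mathbf u\in\mathbb R^d$, both CGS and COLA satisfy*

$$\mathbb E[M]\le C(\mathbf u)+\frac1{2h}\mathbb E\Big[\sum_{t\in\mathcal U\cap\mathcal D}s_t\Big].$$

*Proof:* Every update is a mistake, so $V=0$ and $g_t=s_t/2-|p_t|$ on $\mathcal U$. Thus $[g_t]_+$ vanishes on $\mathcal U\cap\mathcal S$ and is at most $s_t/2$ on $\mathcal U\cap\mathcal D$. Apply Lemma 1. ■

**Remark.** *For CGS, this is exactly the mistake bound in Theorem 1 of [1]. For COLA, it implies Corollary 1 of [1], whose sum runs over all of $\mathcal U$.*

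### C. Aggressive Setting

**Theorem 2.** *For every $\mathbf u\in\mathbb R^d$, AGS satisfies*

$$\mathbb E[M]\le C(\mathbf u)+\frac1{2h}\mathbb E\Big[\sum_{t\in\mathcal D}s_t\Big]-\mathbb E[V]+\frac1h\mathbb E\Big[\sum_{t\in\mathcal D}y_tp_t\Big], \tag{9}$$

*and consequently*

$$\mathbb E[M]\le C(\mathbf u)+\frac1h\mathbb E\Big[\sum_{t\in\mathcal D}s_t\Big]-\mathbb E[V]. \tag{10}$$

*For both AGS and CGS, the expected number of queries equals $\mathbb E\big[|\mathcal D|+\sum_{t\in\mathcal S}h/(h+\Theta_t)\big]$.*

*Proof:* An update in $\mathcal S$ is a mistake, so it has $g_t=-\Theta_t<0$. Every trial in $\mathcal D$ is an update with $|p_t|\le s_t/2$, so it has $0\le g_t\le s_t$. Therefore

$$\sum_{t\in\mathcal U}[g_t]_+=\sum_{t\in\mathcal D}\Big(\frac{s_t}2+y_tp_t\Big)\le\sum_{t\in\mathcal D}s_t,$$

and Lemma 1 gives (9) and (10). The expected number of queries is $\mathbb E[\sum_tq_t]$, which is the stated expression. ■

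**Remark.** *Bound (9) differs from (2) only in its last term. Mistakes contribute nonpositively to this term, and correct predictions contribute nonnegatively. In particular, the printed bound (2) holds whenever $\mathbb E[\sum_{t\in\mathcal D}y_tp_t]\le0$.*

**Remark.** *The uncertainty term keeps its usual logarithmic bound. AGS always updates at $t=1$, where $cs_1\le1$. At a later update, $cs_t=1-\det\mathbf A_{t-1}/\det\mathbf A_t\le\log(\det\mathbf A_t/\det\mathbf A_{t-1})$. Hence*

$$\sum_{t\in\mathcal D}s_t\le\frac1c\Big(1+\log\frac{\det\mathbf A_T}{\det\mathbf A_1}\Big).$$

**Discussion.** Eq. (13) of [1] refines the conservative bound by a negative quadratic term. To recover it, we keep the slack in (6). This slack is zero at the first update, where $p_t=0$. At later updates, the Sherman–Morrison formula gives $\mathbf x_t^\top\mathbf A_{t-1}^{-1}\mathbf b_{t-1}=(1+cr_t)p_t$, and the slack is

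$$\delta_t=\tfrac12\mathbf b_{t-1}^\top(\mathbf A_{t-1}^{-1}-\mathbf A_t^{-1})\mathbf b_{t-1}=\tfrac c2(1+cr_t)p_t^2\ge\tfrac12(1+r_t)p_t^2.$$

We may therefore subtract $\frac1h\mathbb E[\sum_{t\in\mathcal U}\delta_t]$ from the mistake bounds in Lemma 1 and Theorems 1 and 2. For CGS, this implies the refinement in [1].

## V. Counterexamples

We now show that a correction is necessary, and that the coefficient in (10) is optimal.

### A. Failure of the Printed Bound

**Proposition 1.** *Inequality (2) fails on the graph with two nodes and one edge of unit weight, for $d=2$, $\mu=\gamma=1$ and $h=1/2$.*

*Proof:* Since $d=n$, an orthogonal change of coordinates turns the inputs into the standard basis vectors and $\mathbf A_0$ into $\mathbf L$. Applying the same change to $\mathbf u$ preserves every term of (2). Give both nodes the same label $y$, chosen to differ from $\mathrm{sign}(0)$.

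At the first trial,

$$\mathbf B_1=\begin{pmatrix}3&-1\\-1&1\end{pmatrix},\qquad p_1=0,\quad s_1=\tfrac12,\quad\Theta_1=-\tfrac14.$$

AGS makes a mistake and updates. At the second trial,

$$\mathbf B_2=\begin{pmatrix}3&-1\\-1&3\end{pmatrix},\qquad p_2=\tfrac y8,\quad s_2=\tfrac38,\quad\Theta_2=-\tfrac1{16}.$$

AGS predicts correctly and updates. The run is deterministic, with $\mathcal D=\{1,2\}$ and $M=V=1$.

For $\mathbf u=(y,y)^\top$, the hinge loss is zero and $\mathbf u^\top\mathbf A_2\mathbf u=4$, so $C(\mathbf u)=1$. Inequality (2) would give $1\le1+\frac78-1=\frac78$. ■

**Remark.** *The inequalities $\Theta_t<0$ and $yp_2>0$, and the violation itself, are strict. The example therefore persists with $\mathbf A_0+\varepsilon\mathbf I$ for small $\varepsilon>0$. It also refutes Lemma 3 of [1] for aggressive updates: that lemma asserts $\mathbb E[\sum_{t\in\mathcal U}(\Theta_t+h)]\le hC(\mathbf u)$, which here reads $\frac{11}{16}\le\frac12$.*

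### B. Optimality of the Corrected Coefficient

The next result uses the representation in which the constant eigenvector is discarded. It shows that the coefficient $1/h$ in (10) cannot be lowered, even if the deduction of $\mathbb E[V]$ is given up.

**Theorem 3.** *Fix $\gamma\ge0$ and $0<\kappa<1$. There are a connected weighted graph, a sequence of distinct labelled nodes, and parameters $\mu,h>0$ such that AGS, run with the single eigenvector for $\lambda_2$ and $A_0=\mu\lambda_2$, satisfies*

$$\mathbb E[M]>C(0)+\frac\kappa h\,\mathbb E\Big[\sum_{t\in\mathcal D}s_t\Big].$$

The construction is given in the Appendix.

## VI. Conclusion

The mistake bounds for COLA, CGS and AGS follow from one potential inequality, one completed square, and the odds of a query. The conservative and fully supervised bounds of [1] hold as stated. The aggressive bound needs a signed margin term, whose worst-case cost is a factor of two in the uncertainty term. The deduction of $\mathbb E[V]$ and the query count are unaffected.

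## Appendix

### A. Proof of Theorem 3

*Proof:* We construct a scalar sequence with $A_0=a>0$, and then realize it on a graph.

*The sequence.* For $k\ge1$, put $m=(3^k-1)/2$. Present $(x_t,y_t)=(3^{t-1},+1)$ for $t\le k$, followed by $(x_t,y_t)=(1,-1)$ for $k<t\le T$. For positive scalar inputs, (1) becomes

$$\Theta_t=\frac{x_t}{B_t}\Big(|b_{t-1}|-\frac{x_t}2\Big).$$

By induction, $b_{t-1}=(3^{t-1}-1)/2<x_t/2$ for $t\le k$, so these trials all lie in $\mathcal D$. They end with $b_k=m$, and

$$\sum_{t\le k}x_t^2=\frac{9^k-1}{8}=\frac{m(m+1)}2.$$

Each later update lowers $b$ by one. While $b=j\in\{1,\dots,m\}$, every trial is a mistake in $\mathcal S$. These trials share the value $\Theta_t=(j-\frac12)/B_t$, where

$$B_t\le a+c\Big(\frac{m(m+1)}2+m\Big)\le a+2cm^2.$$

If the sequence is continued indefinitely, the number of trials spent at $b=j$ is geometric with mean $1+\Theta_t/h$. Since $\sum_{j=1}^m(j-\frac12)=m^2/2$, monotone convergence gives

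$$\lim_{T\to\infty}h\,\mathbb E[M]\ge\frac{m^2}{2(a+2cm^2)}. \tag{11}$$

When $b$ reaches zero, the next trial lies in $\mathcal D$ and sets $b=-1$. All subsequent trials are correct and lie in $\mathcal S$, so they cause no update. Thus $C(0)=\mathbb E|\mathcal U|\le k+m+1$. Using $s_t\le x_t^2/a$, we obtain for every $T$

$$hC(0)+\kappa\,\mathbb E\Big[\sum_{t\in\mathcal D}s_t\Big]\le h(k+m+1)+\kappa\,\frac{m^2+m+2}{2a}. \tag{12}$$

Choose $k$ so that $m^2>\kappa(m^2+m+2)$. Next choose $a$ large, and then $h$ small, so that the right side of (11) exceeds the right side of (12). The required inequality then holds for some finite $T$.

*The graph.* Let $n=T+1$, $\mathbf z=(x_1,\dots,x_T,-\sum_tx_t)^\top$ and $\mathbf v=\mathbf z/\|\mathbf z\|$. Join each pair $i\ne j$ by an edge of weight $(1+v_iv_j)/n$, which is positive. Since $\mathbf v$ is orthogonal to the all-ones vector $\mathbf 1$, the Laplacian is

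$$\mathbf L=\mathbf I-\frac1n\big(\mathbf 1\mathbf 1^\top+\mathbf v\mathbf v^\top\big).$$

Its eigenvalues are $0$ on $\mathbf 1$, $\lambda_2=1-1/n$ on $\mathbf v$, and $1$ on their orthogonal complement.

Present the first $T$ nodes and set $\mu=a/(\lambda_2\|\mathbf z\|^2)$. The inputs are then $x_t/\|\mathbf z\|$, and $A_0=a/\|\mathbf z\|^2$. This rescaling changes neither $p_t$ nor $s_t$, so the run has the same distribution as the scalar run above. ■
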